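# Operation Counts for Nonexpansive Mappings with Prescribed Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fixed point algorithms for inconsistent split feasibility problems assume that each absolute constraint set is the fixed point set of a nonexpansive mapping that can be evaluated. We examine how far this assumption reaches when evaluation must be exact and uses arithmetic operations, comparisons, and root extractions on real numbers. First, we construct a nonexpansive retraction onto the cone of positive semidefinite $m\times m$ matrices that differs from the metric projection by at most $\varepsilon$ times the distance to the cone. It costs $O(m^3+m^2\log\log(1/\varepsilon))$ operations, and the dependence on $\varepsilon$ is optimal for fixed $m\ge5$. Every nonempty spectrahedron and every hyperbolicity cone is also the fixed point set of a nonexpansive mapping of bounded cost. Second, every nonempty compact convex semialgebraic set is the fixed point set of a nonexpansive mapping whose cost at small distance $\delta$ from the set is $O(\log\log(1/\delta))$, with a constant depending on the set. Third, we give such a set in $\mathbb R^3$ for which no quasi-nonexpansive mapping of $\mathbb R^3$ achieves a smaller worst-case order.

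**Keywords:** algebraic complexity; fixed point; inconsistent split feasibility problem; nonexpansive mapping; positive semidefinite cone

**Mathematics Subject Classification:** 47H09; 68Q17; 90C22; 90C25

## 1 Introduction

Many inverse problems ask for a point $x$ in closed convex sets $C^{(i)}\subset\mathbb R^N$ whose image $Ax$ lies in closed convex sets $Q^{(j)}\subset\mathbb R^M$. Such a point need not exist. Building on [10, 20], Iiduka [13] treats the $C^{(i)}$ as *absolute* sets and the $Q^{(j)}$ as *subsidiary* sets. Given positive weights $w^{(j)}$, a compromise solution is a solution of

$$\text{minimize }\ \frac12\sum_j w^{(j)}d\big(Ax,Q^{(j)}\big)^2\quad\text{subject to }\ x\in\bigcap_iC^{(i)},\tag{1.1}$$

where $d$ denotes Euclidean distance. His algorithm needs two kinds of access to the sets [13, Assumption (II)].

(a) A nonexpansive mapping $T^{(i)}$ with $\mathrm{Fix}(T^{(i)})=C^{(i)}$ is available.

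(b) The metric projection $P_{Q^{(j)}}$ can be computed in finitely many arithmetic operations.

The mappings offered in [13] for (a) are averages of projections of the kind in (b). This leaves open whether (a) can be met for sets, such as the positive semidefinite cone, whose projections are not finitely computable.

We use the following model. A *procedure* works with exact real numbers and real constants. Each operation $+,-,\times,\div$ and each sign test costs one unit, and the positive $k$th root of a positive number costs $\lceil\log_2k\rceil$ units. A mapping has *bounded cost* if some procedure evaluates it at a cost bounded independently of the argument. Our upper bounds use finite programs, and our lower bounds hold for arbitrary computation trees. We write

$$\mathrm{ll}(\delta):=\log_2\log_2(4+1/\delta).$$

**Problem 1.1.** *Given a nonempty closed convex set $C\subset\mathbb R^N$, find a nonexpansive mapping $T:\mathbb R^N\to\mathbb R^N$ with $\mathrm{Fix}(T)=C$ whose cost is as small as possible.*

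Truncating an iterative method for $P_C$ does not solve this problem in general. A fixed tolerance can change the fixed point set, and an adaptive stopping rule can create jumps, which destroy nonexpansivity.

Several earlier results are close to Problem 1.1. Neumann [18] characterized the fixed point sets of computable nonexpansive mappings, in a model where values are only approximated. For the semidefinite cone, modified Cholesky methods [9] reach the cone in finitely many operations but have no nonexpansivity guarantee, and polynomial filters [14] approximate the projection without keeping its fixed point set exact. Nagano, Lourenço, and Takeda [17] found a closed-form projection for a narrow family of hyperbolicity cones and use an iterative method for the others. Subgradient projections, as in [21], can be cheap, but in general they are only *quasi-nonexpansive*: $\|T(x)-z\|\le\|x-z\|$ for $z\in\mathrm{Fix}(T)$. On the negative side, Bajaj [2] used Galois theory to show that certain minimizers cannot be expressed by radicals. Renegar [19] proved that approximating polynomial zeros of fixed degree has arithmetic complexity of order $\log\log(1/\varepsilon)$. Those results concern a specified output, whereas Problem 1.1 leaves $T$ free outside $C$.

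This paper gives three results.

1. Spectrahedra and hyperbolicity cones satisfy (a) at bounded cost. For the semidefinite cone, the mapping can be a retraction arbitrarily close to the projection (Theorem 2.1).
2. Every nonempty compact convex semialgebraic set $C$ satisfies (a) at cost $O(\mathrm{ll}(d(x,C)))$ for $x\notin C$ (Theorem 2.2).
3. This order is necessary for an explicit set in $\mathbb R^3$, even among quasi-nonexpansive mappings (Theorem 3.1).

We know of no earlier nonexpansive mapping of bounded cost whose fixed point set is the semidefinite cone of arbitrary order.

Section 2 constructs the mappings and analyzes their costs. Section 3 gives the examples that yield the lower bounds. Section 4 contains concluding remarks.

## 2 Nonexpansive Mappings and Their Cost Analyses

The letter $c$ denotes positive constants that may change between occurrences. We fix two piecewise polynomial $C^2$ functions. The cutoff $\rho:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. The convex function $\mu$ equals $t_+:=\max\{t,0\}$ for $|t|\ge1$.

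### 2.1 Cost analysis for sets defined by eigenvalues

Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices with the Frobenius norm, and let $\mathbb S^m_+$ be the positive semidefinite cone. A homogeneous polynomial $p$ of degree $m$ with $p(e)=1$ is *hyperbolic* with respect to $e$ if $t\mapsto p(x+te)$ has only real roots for every $x$. Its *hyperbolicity cone* consists of the $x$ for which no root is positive. A *hyperbolic set* is a nonempty affine preimage of such a cone. The choice $p=\det$ gives the spectrahedra.

**Theorem 2.1.** *Let $m\ge2$.*

(i) *For each $\varepsilon\in(0,1]$, there is a nonexpansive mapping $R:\mathbb S^m\to\mathbb S^m_+$ of cost $O(m^3+m^2\,\mathrm{ll}(\varepsilon))$ such that*

$$\big\|R(X)-P_{\mathbb S^m_+}(X)\big\|\le\varepsilon\,d(X,\mathbb S^m_+)\quad(X\in\mathbb S^m).\tag{2.1}$$

*In particular, $\mathrm{Fix}(R)=\mathbb S^m_+$.*

(ii) *Let $p$ be hyperbolic of degree $m$ on $\mathbb R^N$ and given by a division-free circuit of size $S\ge N$. Its hyperbolicity cone is the fixed point set of a firmly nonexpansive mapping of cost $O(m^3+mS)$. Every hyperbolic set is the fixed point set of a firmly nonexpansive mapping of bounded cost.*

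*The only roots used are square roots.*

Theorem 2.1 extends the algorithm of [13] to these sets, in both the absolute and the subsidiary role.

**Corollary 2.1.** *Suppose that the finitely many sets $C^{(i)}$ and $Q^{(j)}$ are hyperbolic and that $C:=\bigcap_iC^{(i)}$ is nonempty and bounded. Then Algorithm 2.1 of [13] can be run, on an equivalent problem, at bounded cost per iteration so that the distance from $x_n$ to the solution set of (1.1) tends to zero.*

*Proof.* Choose closed balls $B_j\supset P_{Q^{(j)}}(AC)$. The solutions of (1.1) are the $x$-components of the minimizers of $\frac12\sum_jw^{(j)}\|Ax-y_j\|^2$ over $C\times\prod_j(Q^{(j)}\cap B_j)$. An average of nonexpansive mappings with a common fixed point fixes exactly their common fixed points [20]. Hence this product is the bounded fixed point set of a nonexpansive mapping $T$ of bounded cost.

Theorem 2.1 of [13] states that, for a convex objective with $L$-Lipschitz gradient and a ball $K\supset\mathrm{Fix}(T)$, the distance from the iterates to the solution set tends to zero. Admissible parameters are $\alpha_n=(2/L)(n+1)^{-1/4}$, $\gamma_n=(n+1)^{-1/2}$, and the associated direction updates in [13, Subsection 2.1]. Each iteration uses a fixed number of evaluations of $T$, the gradient, and $P_K$. □

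### 2.2 Proof of Theorem 2.1

The first lemma turns quadratic convergence of values into accuracy of derivatives.

**Lemma 2.1.** *Let $\Lambda\ge4$, and let $f$ have third derivatives bounded by $\Lambda$ on a closed ball of radius at least $1/\Lambda$ in a fixed dimension. Suppose that $f_j$ is computed there by $O(j)$ arithmetic operations and roots of bounded order, without branching. Assume that all intermediate values have modulus at most $\Lambda$, all divisors and radicands have modulus at least $1/\Lambda$, and $|f_j-f|\le\Lambda2^{-2^j}$. If $j\ge c\log\log\Lambda$ with $c$ large enough, then $f_j-f$ and its first and second derivatives are bounded by $1/\Lambda$.*

*Proof.* Consider the maximum of $1$ and $\|D^i\xi\|^{1/i}$ over $1\le i\le3$ and over the values $\xi$ computed so far. By the chain rule, one operation multiplies this maximum by at most $\Lambda^{O(1)}$. Thus the third derivatives of $f_j-f$ are at most $\Lambda^{O(j)}$.

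Every point lies in a sub-ball of radius $\varrho:=(\Lambda2^{-2^j})^{1/3}$. On that ball, the quadratic Taylor polynomial of $f_j-f$ is at most $\Lambda^{O(j)}\varrho^3$. Equivalence of norms on quadratics bounds the derivatives of order at most two by $\Lambda^{O(j)}\varrho\le1/\Lambda$. □

In the rest of this subsection, constants are absolute. For $u\in\mathbb R^m$, put

$$\lambda(u):=\max\{0,u_1,\dots,u_m\},\qquad U:=\{\lambda>0\},\qquad p_u(t):=\prod_i(t-u_i).$$

The vector $u$ will contain the eigenvalues of $-X$. It is unknown, but the coefficients of $p_u$ are available. We first construct a smooth substitute for $\lambda$ and then make it convex. Write

$$|h|_u^2:=\sum_i\frac{h_i^2}{(1+|u_i|)^3}.$$

**Lemma 2.2.** *There is a symmetric, positively homogeneous $C^2$ function $\tau_0$ on $U$ with $(1+\frac1{3m})\lambda\le\tau_0\le4m\lambda$ such that, whenever $\lambda(u)=1$,*

$$|D\tau_0(u)[h]|\le m^c|h|_u,\qquad|D^2\tau_0(u)[h,h]|\le m^c|h|_u^2.\tag{2.2}$$

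*Proof.* Let $E_k$ be the $k$th elementary symmetric function of $u_1^2,\dots,u_m^2$, with $E_0=1$. Let $y_1\ge\dots\ge y_m$ be the ordered $|u_i|$. Removing the largest index from each $k$-subset gives $E_k\le my_k^2E_{k-1}$. Each $(k-1)$-subset omits one of the first $k$ indices, so $kE_k\ge y_k^2E_{k-1}$. When $E_k>0$, we therefore have

$$t_k:=2\sqrt{mE_k/E_{k-1}}\in[2y_k,2my_k].$$

Define

$$\chi(u,t):=\rho\Big(\frac1m\sum_i\frac t{t-u_i}\Big)\quad(t>\lambda),\qquad\chi(u,t):=0\quad(0<t\le\lambda).$$

Then $\chi=1$ for $t\ge2\lambda$ and $\chi=0$ for $t\le(1+\frac1{3m})\lambda$, so $\chi$ is $C^2$. Set

$$w_k:=\chi(u,t_k)\big(1-\chi(u,t_k/(2m))\big),\qquad\tau_0:=\frac{\sum_kw_kt_k}{\sum_kw_k},$$

omitting the terms with $E_k=0$. Such a term also vanishes near $u$, because $t_k\le2my_k$. If $w_k\ne0$, then $(1+\frac1{3m})\lambda<t_k<4m\lambda$. Moreover, $w_k=1$ for an index with $y_k=\lambda$. This proves everything except (2.2).

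Fix $u$ with $\lambda(u)=1$. Call a function *controlled* if its value at $u$ is at most $m^{O(1)}$ in modulus and it satisfies bounds of the form (2.2). Only the indices with $1\le t_k(u)\le4m$ matter. For such an index, fix the number $s:=t_k(u)/(2\sqrt m)$.

The functions $z_i:=u_i^2/(s^2+u_i^2)$ are controlled, since their first and second derivatives are at most $m^c(1+|u_i|)^{-3}$. The function

$$\pi_j:=\frac{s^{-2j}E_j}{\prod_i(1+u_i^2/s^2)}$$

is the probability of $j$ successes in independent trials with probabilities $z_i$. Its first and second partial derivatives in $z$ have modulus at most $2$, so it is controlled too.

By Newton's inequalities, $(\pi_j)$ is log-concave. At $u$, we have $\pi_k=\pi_{k-1}>0$, so this is the largest term and is at least $1/(m+1)$. Hence $t_k=2\sqrt m\,s\sqrt{\pi_k/\pi_{k-1}}$ is controlled.

Finally, let $t$ be $t_k$ or $t_k/(2m)$. Either $\chi$ vanishes near $(u,t)$, or $t-u_i\ge m^{-c}(1+|u_i|)$ for all $i$. In the latter case, every $t/(t-u_i)$ is controlled. Thus $w_k$ is controlled, and $\sum_kw_k\ge1$ gives (2.2). □

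**Lemma 2.3.** *There is a symmetric, positively homogeneous, convex function $\tau$ on $\mathbb R^m$ with $\lambda\le\tau\le4\lambda$. It is $C^2$ on $U$, where*

$$\partial_i\tau\ge0,\qquad\|\nabla\tau\|\le m^c,\qquad\tau\|\nabla^2\tau\|\le m^c.$$

*Near each $u\in U$, it agrees with a differentiable function of the coefficients of $p_u$. Given these coefficients, deciding whether $u\in U$ and computing the value and gradient of that function cost $O(m^3)$.*

*Proof.* Put $u_0:=0$, $\kappa:=1+\frac1{2m}$, and $q:=\frac{\kappa m}{m+1}=1-\frac1{2m+2}$. For $t>\lambda$, define

$$a_i:=t-u_i,\qquad H:=\Big(\sum_{i=0}^ma_i^{-1}\Big)^{-1},\qquad\omega_i:=\frac H{a_i},\qquad\Psi(u,t):=\kappa(t-H).$$

Thus $\Psi/\kappa$ is a Newton step for $tp_u(t)$, and $\sum_{i=0}^m\omega_i=1$. Since $(t-\lambda)/(m+1)\le H\le t-\lambda$, we have

$$\kappa\lambda\le\Psi\le q(t+\lambda/m).\tag{2.3}$$

Differentiation gives $\partial_{u_i}\Psi=\kappa\omega_i^2$ and $\partial_t\Psi=\kappa(1-\sum\omega_i^2)\in[0,q]$. With $h_0:=0$ and $\zeta_i:=(\theta-h_i)/a_i$, it also gives

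$$D^2\Psi[(h,\theta),(h,\theta)]=2\kappa H\Big(\sum_{i=0}^m\omega_i\zeta_i^2-\Big(\sum_{i=0}^m\omega_i\zeta_i\Big)^2\Big)\ge0.\tag{2.4}$$

Let $\tau_{j+1}:=\Psi(u,\tau_j)$ and $\tau:=\tau_J$, where $J=\lceil c_1m\log m\rceil$ and $c_1$ is large. By (2.3), $\kappa\lambda\le\tau_j\le(3+4mq^j)\lambda$ for $j\ge1$. In particular, $\tau_{J-1},\tau_J\le4\lambda$.

By homogeneity, we may assume $\lambda(u)=1$. Let dots denote derivatives in a direction $h$. Then

$$\dot\tau_{j+1}=D_u\Psi[h]+\partial_t\Psi\,\dot\tau_j,\qquad\ddot\tau_{j+1}=D^2\Psi[(h,\dot\tau_j),(h,\dot\tau_j)]+\partial_t\Psi\,\ddot\tau_j.\tag{2.5}$$

Throughout the iteration, $a_i\ge1/(3m)$ and $H\le m^c$. Hence (2.2), (2.4), and (2.5) give the stated upper bounds. They also give $\ddot\tau_j\ge-q^jm^c|h|_u^2$.

To prove $\ddot\tau_J\ge0$, note that $\nabla^2\tau_J(u)u=0$ and $D\tau_{J-1}(u)[u]>0$. After subtracting a multiple of $u$ from $h$, we may therefore assume $\dot\tau_{J-1}=0$. In the last step, $\zeta_0=0$, so the Cauchy–Schwarz inequality bounds (2.4) below by

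$$2H\omega_0\sum_{i=1}^m\omega_i\zeta_i^2=\frac{2H^3}{\tau_{J-1}}\sum_{i=1}^m\frac{h_i^2}{a_i^3}\ge m^{-c}|h|_u^2.$$

Here we used $H\ge1/(2m(m+1))$ and $a_i\le4(1+|u_i|)$. For large $c_1$, this dominates $q^Jm^c|h|_u^2$. Thus $\nabla^2\tau\succeq0$ on $U$.

Extend $\tau$ by zero outside $U$. It is continuous and has a local supporting affine function at every point, so it is convex. Convexity and homogeneity give $0=\tau(-e_i)\ge-\partial_i\tau(u)$, where $e_i$ is the $i$th coordinate vector.

It remains to count operations. We have $u\notin U$ exactly when all coefficients of $p_u$ are nonnegative. The $E_k$ are read from $p_u(t)p_u(-t)$. A number $t>0$ exceeds $\lambda$ exactly when all Taylor coefficients of $p_u$ at $t$ are positive, which costs $O(m^2)$ to test. Also, $\sum_{i=1}^m(t-u_i)^{-1}=p_u'(t)/p_u(t)$. Thus $\tau_0$ costs $O(m^3)$, and the iteration costs $O(m^2\log m)$.

Every term discarded by a test vanishes near $u$. The remaining formula is a $C^2$ function of the coefficients. Reverse differentiation [3] computes its gradient within a constant factor of the same cost. □

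The next lemma gives a rational version of a standard smoothing of $s_+^2/2$ (see [8]). Its scaled square root iteration is of the type used in [7].

**Lemma 2.4.** *For sufficiently small $\eta>0$, there is a positive rational function $\Gamma(s,t)$ on $\{t>0,\ s\le t\}$ that is convex and homogeneous of degree two. It is evaluated by $O(\mathrm{ll}(\eta))$ arithmetic operations without branching. At $t=1$,*

$$\Gamma\le c,\quad s_+\le\Gamma_s\le s_++c\eta,\quad0\le\Gamma_t\le c\eta,\quad\Gamma_{ss}\le1+c\eta,\quad|\Gamma_{st}|+\Gamma_{tt}\le c\eta.$$

*Proof.* Put $r:=\sqrt{s^2+4\eta^2t^2}$, $\phi:=(s+r)/2$, and $w:=\phi/r\in(0,1)$. The function $\Gamma^0:=\phi^2/2$ is convex. At $t=1$,

$$\Gamma^0_s=\phi w=s+\frac{(\phi-s)^2}r,\qquad\Gamma^0_t=2\eta^2w,\qquad\Gamma^0_{ss}=w^2(3-2w)\le1,\qquad\Gamma^0_{tt}\le3\eta^2.$$

Moreover, $\phi\le s_++\eta$, and convexity gives $|\Gamma^0_{st}|\le\sqrt3\eta$. Thus $\Gamma^0$ satisfies the required inequalities.

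With $v:=t/(2t-s)\in(0,1]$, we can write $\Gamma^0=t^2v\,\psi(v)$, where

$$\psi(v)=\frac{2\eta^4v}{(\sqrt\Sigma+1-2v)^2},\qquad\Sigma=(1-2v)^2+4\eta^2v^2.$$

On $[0,1]$, we have $\eta^2/4\le\Sigma\le2$ and $\sqrt\Sigma+1-2v\ge\eta^2/3$.

To approximate $\sqrt\Sigma$, start from $y=1$ and $K=2/\eta$, and repeat

$$(y,K)\mapsto\Big(\frac{y+\Sigma/y}{2\sqrt K},\sqrt K\Big).$$

This preserves $y/\sqrt\Sigma\in[1/K,K]$, and the numbers $K$ do not depend on $v$. After $O(\mathrm{ll}(\eta))$ steps, $K\le2$. Then $j\ge1$ steps $y\mapsto(y+\Sigma/y)/2$ give $0\le y/\sqrt\Sigma-1\le2^{-2^j}$. By Lemma 2.1 with $\Lambda=\eta^{-c}$, some $j=O(\mathrm{ll}(\eta))$ yields a rational function $\tilde\psi$ within $\eta^2$ of $\psi$ in $C^2[0,1]$.

Set $\Gamma:=t^2v(\tilde\psi(v)+\eta)=\Gamma^0+\Theta$. Then $\Theta=t^2v\,k(v)$, where $k-\eta$ has $C^2$ norm at most $\eta^2$. Direct differentiation gives

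$$\Theta_s=tv^2(k+vk'),\qquad\Theta_t=tv\big((3-2v)k+v(1-2v)k'\big).$$

Both are positive. Along a line, put $\alpha:=\dot t/t$ and $\beta:=(2\dot t-\dot s)/(2t-s)$. Then

$$\ddot\Theta=t^2v\Big(\eta(6\alpha^2-6\alpha\beta+2\beta^2)+O(\eta^2)(\alpha^2+\beta^2)\Big)\ge0,$$

because the quadratic form is positive definite. At $t=1$, the function $\Theta$ and its first and second derivatives are $O(\eta)$. This proves the lemma. □

*Proof of Theorem 2.1.* We use the following observation. Suppose that $G\ge0$ is $C^1$, vanishes outside $U$, and satisfies $0\preceq\nabla^2G\preceq LI$ on $U$. Then $G$ and $\frac L2\|u\|^2-G$ are convex. Indeed, along any line with unit speed, the derivative of $G$ is continuous, vanishes outside an open set, and has slope in $[0,L]$ on that set.

(i) Define $G(u):=\sum_i\Gamma(u_i,\tau(u))$ on $U$ and $G:=0$ elsewhere. On $U$,

$$\partial_iG=\Gamma_s(u_i,\tau)+\Big(\sum_j\Gamma_t(u_j,\tau)\Big)\partial_i\tau,\tag{2.6}$$

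$$D^2G[h,h]=\sum_iD^2\Gamma[(h_i,\dot\tau),(h_i,\dot\tau)]+\Big(\sum_j\Gamma_t(u_j,\tau)\Big)\ddot\tau.$$

Take $\eta=\varepsilon m^{-c}$ with $c$ large. Lemmas 2.3 and 2.4 and homogeneity give

$$\partial_iG\ge(u_i)_+,\qquad\|\nabla G-u_+\|\le\varepsilon\lambda\le\varepsilon\|u_+\|,\qquad0\preceq\nabla^2G\preceq(1+\varepsilon)I.\tag{2.7}$$

Since $G\le cm\lambda^2$ and $\nabla G\to0$ as $\lambda\to0$, the function $G$ is $C^1$, and the observation applies.

Write $-X=V\,\mathrm{diag}(u)\,{}^tV$ with $V$ orthogonal, and put $g(X):=G(u)$. A symmetric convex function of the eigenvalues is convex, and it is differentiable when the symmetric function is, with the gradient computed in the same eigenbasis [16]. Hence $g$ and $\frac{1+\varepsilon}2\|X\|^2-g$ are convex, and

$$R(X):=X-\nabla g(X)=V\,\mathrm{diag}(\nabla G(u)-u)\,{}^tV.$$

A convex $g$ for which $\frac L2\|\cdot\|^2-g$ is convex has a gradient such that $\nabla g/L$ is firmly nonexpansive [4, Chapter 18]. As $1+\varepsilon\le2$, the mapping $R$ is nonexpansive. The projection has eigenvalues $u_+-u$, so (2.7) gives $R(X)\succeq0$ and (2.1).

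To evaluate $R$, reduce $-X$ to a tridiagonal matrix $Y$ by Householder reflections and compute $p_u$. This costs $O(m^3)$. Return $X$ if $u\notin U$. Otherwise, use

$$\frac{\partial p_u(t)}{\partial u_i}=-\frac{p_u(t)-p_u(u_i)}{t-u_i}.$$

This identity and Lemma 2.3 give, at cost $O(m^3)$, a polynomial whose value at each $u_i$ is $\partial_i\tau$.

Next, evaluate $\Gamma_s(z,\tau)$ and $\Gamma_t(z,\tau)$ in the ring $\mathbb R[z]/(p_u)$. All divisors are nonzero at the roots of $p_u$ and hence invertible in this ring. Each ring operation costs $O(m^2)$, with inverses found by the Euclidean algorithm. Newton's identities give the sum in (2.6).

We obtain a polynomial $\Pi$ of degree less than $m$ with $\Pi(u_i)=\partial_iG$, so that $R(X)=X+\Pi(-X)$. Computing $\Pi(Y)$ by Horner's rule and undoing the reflections cost $O(m^3)$. The total is $O(m^3+m^2\,\mathrm{ll}(\eta))=O(m^3+m^2\,\mathrm{ll}(\varepsilon))$.

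(ii) Let $u(x)$ be the vector of roots of $t\mapsto p(x+te)$. Every finite symmetric convex function of $u(x)$ is convex in $x$ [5, Theorem 3.9]. The observation applies to $\tau^2/2$ with $L=m^c$. Hence $g(x):=\tau(u(x))^2/2$ and $\frac L2\|u(x)\|^2-g(x)$ are convex.

By Newton's identities, $\|u(x)\|^2$ is a quadratic form. Thus $\mathrm{Id}-\nabla g/L'$ is firmly nonexpansive for a suitable $L'$. Its fixed points are the minimizers of $g$, which form the cone $\{g=0\}$.

The coefficients of $p_{u(x)}$ are obtained by interpolation from $m+1$ values of $p$. Lemma 2.3 and reverse differentiation give the stated cost. For a hyperbolic set, compose $g$ with the affine map and adjust $L'$. □

### 2.3 Cost analysis for compact semialgebraic sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 2.2.** *Let $C\subset\mathbb R^N$ be nonempty, compact, convex, and semialgebraic. There is a nonexpansive mapping $T$ with $\mathrm{Fix}(T)=C$ whose cost is $O(1)$ on $C$ and $O(\mathrm{ll}(d(x,C)))$ at $x\notin C$. The constants depend on $C$.*

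### 2.4 Proof of Theorem 2.2

Constants may now depend on $C$ and on a fixed radius $r_0$. We use three standard facts [6].

- First-order definitions preserve semialgebraicity, so membership in any fixed set defined in this way can be tested at bounded cost.
- A semialgebraic function satisfies a nontrivial polynomial equation and is analytic outside a proper algebraic set.
- A semialgebraic function of $\delta$ is bounded by a power of $1/\delta$ as $\delta\downarrow0$.

After translation and scaling, assume $C\subset\{\|x\|\le1/4\}$. The function $g_0:=d(\cdot,C)^2/2$ is semialgebraic and convex, and its gradient is $1$-Lipschitz.

We first approximate $g_0$ away from a hypersurface. The operation count is that of root approximation [19], but we also need control of the derivatives.

**Lemma 2.5.** *There is a nonzero polynomial $\Delta$ such that $g_0$ is analytic on $\{\Delta\ne0\}$ and the following holds. For $r_0>0$ and $\delta\in(0,1/2)$, there is a function on $\{\|x\|<r_0,\ |\Delta(x)|>\delta\}$ that is within $\delta$ of $g_0$ in the $C^2$ norm. Its value and gradient cost $O(\mathrm{ll}(\delta))$.*

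*Proof.* Let $F$ be a complex polynomial of degree between $2$ and $D$. Let $\xi$ be a simple root, and let $r$ be the distance from $\xi$ to the zeros of $F'$. Suppose that $|z-\xi|\le r/(4D)$. Factoring $F'$ shows that

$$\Big|\frac{F'(w)}{F'(z)}-1\Big|\le\frac{2D}r|z-\xi|\le\frac12\quad(w\in[\xi,z]).$$

Integrating along this segment shows that the Newton iterate $z^+$ satisfies

$$\frac{2D}r|z^+-\xi|\le\Big(\frac{2D}r|z-\xi|\Big)^2.\tag{2.8}$$

Consider finite lists of instructions, called *schemes*, acting on the coefficients of a polynomial $P$ of degree $D$. An instruction may load a constant, perform a complex arithmetic operation, or form $|b|^{1/k}$ from a nonzero earlier entry $b$. It may also be a *Newton instruction*. This names a polynomial $F=P^{(i)}$, $0\le i\le D-2$, and an earlier entry $z$, and returns the simple root $\xi$ of $F$ with $|z-\xi|\le r/(8D)$. If such a root exists, it is unique by (2.8).

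We claim that a finite family of schemes, depending only on $D$, reaches every root of every such $P$. We use downward induction on $i$, the linear case being immediate. A multiple root of $F=P^{(i)}$ is a root of $F'$ and is already reached.

For a simple root $\xi$, let $a$ be a nearest zero of $F'$, and write $F(a+z)=\sum b_kz^k$. In the vanishing sum $\sum b_k(\xi-a)^k$, the largest modulus is at most $D$ times the second largest. Thus $r=|\xi-a|$ is within a factor $D$ of $\varrho:=|b_k/b_l|^{1/(l-k)}$ for some $k<l$. Consequently, $a+\kappa\varrho$ is within $r/(8D)$ of $\xi$ for some $\kappa$ in a fixed finite subset of $\mathbb C$. This proves the claim.

Now take a nonzero polynomial $P(x,y)$ with $P(x,g_0(x))=0$. For each scheme, the set of $x$ at which it is defined and returns $g_0(x)$ is semialgebraic. These sets cover the region where the leading coefficient of $P(x,\cdot)$ is nonzero. We can therefore choose $\Delta$ so that, on each connected component of $\{\Delta\ne0\}$, one scheme works throughout and all its entries and radii $r$ are analytic. The component containing $x$ can be identified at bounded cost.

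On the compact set $\{\|x\|\le r_0+1,\ |\Delta|\ge\delta/2\}$, the entries and the third derivatives of $g_0$ are at most $\delta^{-c}$ in modulus. The divisors, radicands, radii $r$, and numbers $F'(\xi)$ are at least $\delta^c$ in modulus.

Replace each Newton instruction by $j\ge c\,\mathrm{ll}(\delta)$ Newton steps. By (2.8) and induction along the scheme, every entry is computed with error at most $\delta^{-c}2^{-2^j}$. In particular, each perturbed starting point remains within $r/(4D)$ of its root.

Write this program in real arithmetic and take the real part of its output. Lemma 2.1 applies, with $\Lambda=\delta^{-c}$, on a ball of radius $\delta^c$ about each point of the stated domain. Differentiating the program gives the gradient at the same order of cost. □

The next lemma fills in the neighborhood of the hypersurface while almost preserving convexity. It uses regularized maxima, a standard gluing device (see [1]).

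**Lemma 2.6.** *For $\delta\in(0,1/2)$, there is a $C^2$ function $f$ on the open unit ball such that*

$$|f-g_0|\le\delta,\qquad\|\nabla f\|\le\delta^{-c},\qquad-\delta I\preceq\nabla^2f\preceq\delta^{-c}I,\tag{2.9}$$

*and whose value and gradient cost $O(\mathrm{ll}(\delta))$.*

*Proof.* Choose a unit vector $v$ at which the top-degree part of $\Delta$ is nonzero, and put $\Delta_j:=\partial_v^j\Delta$. We prove by induction on $j$ that, for every $r_0$ and all small $\delta$, such a function exists on $\{\|x\|<r_0,\ |\Delta_j|>\delta\}$. The case $j=0$ follows from Lemma 2.5. The case $j=\deg\Delta$ proves the lemma, because $\Delta_j$ is then a nonzero constant and larger tolerances can use a fixed smaller one.

Take $f$ from step $j$ with radius $r_0+1$ and tolerance $\delta^8$. On $\{\|x\|<r_0,\ |\Delta_{j+1}|>\delta\}$, put $\theta:=|\Delta_j|/(\delta^4|\Delta_{j+1}|)$ and

$$f^{(1)}:=f+\delta^2|\Delta_j|,\qquad f^{(2)}:=\frac{f(x+\delta^4v)+f(x-\delta^4v)}2+\frac{\delta^6}2|\Delta_{j+1}|.$$

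Where $\theta>1/8$, we have $|\Delta_j|>\delta^5/8$, so $f^{(1)}$ is defined and $C^2$. Where $\theta<7/8$, Taylor's formula gives $|\Delta_j(x\pm\delta^4v)|\ge\delta^5/8-O(\delta^8)$, so $f^{(2)}$ is defined and $C^2$. Both functions are within $O(\delta^2)$ of $g_0$, and their Hessians are bounded below by $-O(\delta^2)I$.

Since $\nabla g_0$ is $1$-Lipschitz, on the overlap we have

$$f^{(1)}-f^{(2)}=\delta^6|\Delta_{j+1}|\big(\theta-\tfrac12\big)+O(\delta^8).$$

With $\omega:=\delta^7/5$, the function

$$f^{(2)}+\omega\,\mu\big((f^{(1)}-f^{(2)})/\omega\big)$$

therefore equals $f^{(1)}$ for $3/4\le\theta<7/8$ and $f^{(2)}$ for $1/8<\theta\le1/4$. Extend it by $f^{(1)}$ for larger $\theta$ and by $f^{(2)}$ for smaller $\theta$.

The regularized maximum is a convex function of $(f^{(1)},f^{(2)})$ whose partial derivatives are nonnegative and sum to one. It therefore preserves the lower Hessian bound. The other bounds in (2.9) follow from the chain rule. Evaluation requires at most three evaluations of $f$ and its gradient, and the induction has a fixed number of steps. □

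*Proof of Theorem 2.2.* Work on the open unit ball. Add $\delta\|x\|^2$ to the function in Lemma 2.6 and call the result $f_\delta$. Then $g_0-\delta\le f_\delta\le g_0+2\delta$ and $\nabla^2f_\delta\succeq\delta I$. Define

$$\phi_\delta:=\delta\,\mu(f_\delta/\delta-4),\qquad\chi_\delta:=\rho(f_\delta/\delta-3).$$

The function $\phi_\delta$ is convex and nonnegative. It vanishes where $g_0\le\delta$ and equals $f_\delta-4\delta$ where $f_\delta\ge5\delta$. The cutoff $\chi_\delta$ equals $1$ where $f_\delta\le5\delta$ and $0$ where $f_\delta\ge6\delta$.

Fix an integer $b\ge1$ such that both functions have $C^2$ norm at most $\delta^{-b}$ for $\delta\le1/8$. Put $\delta_1:=1/8$ and $\delta_{k+1}:=\delta_k^{b+2}$. Write $f_k,\phi_k,\chi_k$ for the functions at $\delta_k$, let $\chi_0:=1$, and define

$$g:=\sum_{k\ge1}\psi_k,\qquad\psi_k:=\delta_k^{2b+2}\chi_{k-1}\phi_k.$$

The $C^2$ norm of $\psi_k$ is at most $4\delta_k^2$. Hence $g$ is $C^2$ and $\|\nabla^2g\|\le1$.

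The term $\psi_{k+1}$ is locally convex outside $Z_k:=\{5\delta_k\le f_k\le6\delta_k\}$. On $Z_k$, we have $3\delta_k\le g_0\le7\delta_k$. Thus these sets are disjoint, and $\chi_{k-1}=1$ near $Z_k$. It follows that, on $Z_k$,

$$\nabla^2(\psi_k+\psi_{k+1})\succeq\big(\delta_k^{2b+3}-4\delta_{k+1}^2\big)I\succeq0.$$

So $g$ is convex. It vanishes on $C$. If $x\notin C$, the least $k$ with $f_k(x)\ge5\delta_k$ has $\psi_k(x)>0$. Thus the minimizers of $g$ are exactly the points of $C$.

Let $B:=\{\|x\|\le1/2\}$ and $T:=(\mathrm{Id}-\nabla g)\circ P_B$. This mapping is nonexpansive and fixes $C$. If $T(x)=x$ and $z\in C$, then $\|x-z\|\le\|P_B(x)-z\|$. This forces $x\in B$, so $\nabla g(x)=0$ and $x\in C$.

To evaluate $T$ at $x\in B$, first test whether $x\in C$. If not, find the least $k$ with $g_0(x)>\delta_k$. Each comparison is a fixed semialgebraic test in $(x,\delta_k)$, and $k=O(\mathrm{ll}(d(x,C)))$.

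The term $\psi_j$ vanishes if $g_0\le\delta_j$ and, for $j\ge2$, if $g_0\ge7\delta_{j-1}$. Being nonnegative, it has zero gradient wherever it vanishes. Hence only $\psi_k$ and $\psi_{k+1}$ contribute to $\nabla g(x)$, and their gradients cost $O(k)$. For $x\notin B$, we have $d(P_B(x),C)\ge1/4$, so the cost is bounded. □

## 3 Examples and Lower Bounds

Consider the compact convex semialgebraic set

$$C_\star:=\big\{x\in\mathbb R^3:\ \|x\|\le5,\ \ (s^5+s)^2-2x_1(s^5+s)-2x_2s+x_3\ge0\ \text{ for all }s\in\mathbb R\big\}.$$

The idea of subtracting a small constant from the square of a polynomial with an inaccessible root comes from Dubois's example for ordered fields [11].

**Theorem 3.1.** *There are absolute constants $c,\delta_0>0$ with the following properties.*

(i) *Let $T:\mathbb R^3\to\mathbb R^3$ be quasi-nonexpansive with $\mathrm{Fix}(T)=C_\star$, and let $0<\delta<\delta_0$. Every procedure for $T$ costs at least $c\,\mathrm{ll}(\delta)$ at some $x$ with $\delta\le d(x,C_\star)\le3\delta$.*

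(ii) *In the coefficient space $\mathbb R^{11}$, the cone of nonnegative univariate polynomials of degree at most $10$ is not the fixed point set of any quasi-nonexpansive mapping of bounded cost.*

(iii) *If $m\ge5$ and $0<\varepsilon<\delta_0$, every procedure for a mapping satisfying (2.1) costs at least $c\,\mathrm{ll}(\varepsilon)$ at some matrix.*

The proof uses a lemma that combines degree counting, as in [19], with the monodromy proof that the quintic is not solvable by radicals [15].

**Lemma 3.1.** *Let $\varphi$ be a real quintic with four distinct complex critical values. Let $r$ be a continuous real function on a nondegenerate compact interval $I$ with $\varphi(r(a))=a$. If a procedure returns $y(a)$ at cost at most $\nu\ge1$ for every $a\in I$, then*

$$\sup_I|y-r|\ge\exp(-2^{c\nu}),$$

*where $c$ depends only on $\varphi$, $r$, and $I$.*

*Proof.* Put $D:=2^\nu$ and $\epsilon:=\sup_I|y-r|$. We may assume $\epsilon\le1/2$.

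*Step 1: an algebraic equation for $y$.* Follow the computation on shrinking open intervals. The values computed so far are analytic and lie in a field obtained from $\mathbb C(a)$ by adjoining radicals. Measure each value by its number of poles on the Riemann surface of this field. An arithmetic operation at most doubles the largest such number, and adjoining a $k$th root multiplies it by at most $k$.

Thus every value has at most $D$ poles, and at most $D$ zeros unless it vanishes identically. After each operation, keep the longest subinterval on which the new value has constant sign. We obtain an interval $I'$ of length at least $|I|(D+1)^{-\nu-1}$ on which one path is followed. There, $y$ satisfies an irreducible equation $Q(a,y)=0$ of degree at most $D$ in each variable. Its monodromy group is solvable, since $y$ is expressed by radicals.

*Step 2: a dominant term.* Fix a finite rectangular grid $\mathcal G$ in the complex $a$-plane that has each critical value inside its own cell. Fix $t_0>0$ so that the translates $\mathcal G+(1+\mathrm i)t$, $0\le t\le t_0$, have the same property. Let $\|\cdot\|$ be the supremum norm on a closed disc containing $r(I)$ and the preimages of these translates under $\varphi$. Write

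$$Q(\varphi(s),s+z)=\sum_{k=0}^Dq_k(s)z^k,\qquad\deg q_k\le6D,$$

and normalize so that $\max_k\|q_k\|=1$.

On the interval $r(I')$, whose length is at least $c|I'|$, we have $|q_0|\le2\epsilon$. Chebyshev's bound on polynomial growth gives

$$\|q_0\|\le2\epsilon\,(c/|I'|)^{6D}\le\epsilon\exp(cD^2).\tag{3.1}$$

Let $\Lambda:=(c_1D)^{7D}$ with $c_1$ large, and consider the radii $\varrho=\Lambda^{-j}$ for $1\le j\le3D^2$. Any two nonzero terms $\|q_k\|\varrho^k$ have ratio in $(1/\Lambda,\Lambda)$ for at most two values of $j$. Hence, for some radius, one term is at least $\Lambda$ times every other term.

If its index is $k=0$, then $\|q_0\|\ge\varrho^D\ge\Lambda^{-3D^3}$. Together with (3.1), this gives $\epsilon\ge\exp(-cD^5)$, as required. It remains to exclude $k\ge1$.

*Step 3: monodromy.* Choose a translate of the grid at distance at least $c/D$ from the images under $\varphi$ of the at most $6D$ zeros of $q_k$. For small $c$, the excluded values of $t$ have measure less than $t_0/2$. We may also avoid the zeros of the leading coefficient and of the discriminant of $Q$ in $y$.

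Every $s$ lying over this grid is at distance at least $c/D$ from the zeros of $q_k$. Factoring $q_k$ gives $|q_k(s)|\ge(cD)^{-6D}\|q_k\|$. For large $c_1$, Rouché's theorem shows that $Q(\varphi(s),\cdot)$ has exactly $k$ roots in $|y-s|<\varrho$ and none on the boundary. The five discs over each grid point are disjoint, since the five preimages are uniformly separated.

Continuation along the grid keeps each of these roots inside its moving disc. As $k\ge1$, a loop that fixes all roots of $Q$ also fixes all five preimages under $\varphi$. The monodromy group of $\varphi$ along the grid is therefore a quotient of a subgroup of a solvable group.

However, the loops of the grid generate the full monodromy group of $\varphi$. That group is transitive and generated by transpositions, so it is the symmetric group $S_5$. This is a contradiction. □

*Proof of Theorem 3.1.* (i) Let $\varphi(s):=s^5+s$, whose critical values are distinct. For $a\in[0,1]$, let $r=r(a)\in[0,1]$ be its real inverse.

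For $|b|\le1$, the point $z_b:=(a,b,a^2+2br+b^2)$ belongs to $C_\star$. Indeed, $\|z_b\|<5$, and $\varphi'\ge1$ gives

$$(\varphi(s)-a)^2-2b(s-r)+b^2\ge(s-r-b)^2\ge0.$$

The point $x:=(a,0,a^2-3\delta)$ violates the constraint with $s=r$ by $3\delta$. That constraint has a normal of length at most $3$, and $\|x-z_0\|=3\delta$. Hence $\delta\le d(x,C_\star)\le3\delta$.

Put $v:=x-T(x)\ne0$. Quasi-nonexpansivity gives $\langle v,z_b-x\rangle\le-\|v\|^2/2<0$, that is,

$$v_2b+v_3(2br+b^2+3\delta)<0\quad(|b|\le1).\tag{3.2}$$

Taking $b=0$ gives $v_3<0$. Taking $b=\pm\sqrt{3\delta}$ then gives

$$\Big|-\frac{v_2}{2v_3}-r(a)\Big|<\sqrt{3\delta}.$$

One evaluation of $T$ and $O(1)$ further operations therefore approximate $r$ within $\sqrt{3\delta}$ on all of $[0,1]$. Lemma 3.1 proves (i).

(ii) Let $\mathcal A(x)$ be the polynomial in the definition of $C_\star$, so that $\mathcal A$ is affine. The polynomial $\mathcal A(z_b)$ lies in the cone, while $\mathcal A(x)$ does not. Apply the given mapping at $\mathcal A(x)$, and pull its residual back by the transpose of the linear part of $\mathcal A$. The resulting vector satisfies (3.2). Bounded cost would contradict Lemma 3.1 as $\delta\downarrow0$.

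(iii) Fix a monic quintic $\varphi$ with four simple negative roots, one positive root, and distinct critical values. Let $d_1,\dots,d_4$ be its critical points. For $a$ in a small interval about $0$, interlacing gives

$$\frac{\varphi(z)-a}{\prod_j(z-d_j)}=z-b_0-\sum_{j=1}^4\frac{b_j}{z-d_j},\qquad b_1,\dots,b_4>0,$$

with coefficients affine in $a$. As in [12], form the symmetric arrowhead matrix $Y(a)$ with diagonal $(d_1,\dots,d_4,b_0)$ and border entries $\sqrt{b_j}$. Its characteristic polynomial is $\varphi-a$.

Let $X$ be $-Y(a)$, padded with zeros to order $m$, and let $r(a)$ be the positive root of $\varphi-a$. Both $d(X,\mathbb S^m_+)$ and the trace of $P_{\mathbb S^m_+}(X)-X$ equal $r(a)$. By (2.1), the trace of the leading $5\times5$ block of $R(X)-X$ approximates $r(a)$ within $O(\varepsilon)$. Lemma 3.1 completes the proof. □

Part (iii) shows that the projection onto $\mathbb S^m_+$ does not have bounded cost for $m\ge5$. Together with Theorem 2.1, this proves that requirement (a) is strictly weaker than requirement (b) at bounded cost. Part (ii) shows that even (a) can fail for a closed convex semialgebraic cone.

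Nonnegative univariate polynomials are sums of squares, so the cone in (ii) is a linear image of $\mathbb S^6_+$. The class of sets satisfying (a) at bounded cost is therefore not closed under linear images. In particular, the lower bounds (i) and (ii) concern mappings on the given space and do not exclude formulations with auxiliary variables.

## 4 Conclusion

We studied the cost of the nonexpansive mappings that fixed point algorithms require for absolute sets. Bounded cost suffices for spectrahedra and hyperbolicity cones, and the semidefinite cone has a nonexpansive retraction of cubic cost. For compact convex semialgebraic sets, the worst-case order at distance $\delta$ is exactly $\log\log(1/\delta)$, with constants depending on the set. This order is already necessary in dimension three.

All of these statements concern exact real arithmetic, and we make no claim about numerical stability. Two questions remain open. One is to characterize the sets that admit a nonexpansive mapping of bounded cost. The other is whether every compact convex semialgebraic set is a linear image of such a set.

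## References

[1] Azagra, D.: Global and fine approximation of convex functions. Proceedings of the London Mathematical Society **107**, 799–824 (2013)

[2] Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete & Computational Geometry **3**, 177–191 (1988)

[3] Baur, W., Strassen, V.: The complexity of partial derivatives. Theoretical Computer Science **22**, 317–330 (1983)

[4] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

[5] Bauschke, H.H., Güler, O., Lewis, A.S., Sendov, H.S.: Hyperbolic polynomials and convex analysis. Canadian Journal of Mathematics **53**, 470–488 (2001)

[6] Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)

[7] Byers, R., Xu, H.: A new scaling for Newton's iteration for the polar decomposition and its backward stability. SIAM Journal on Matrix Analysis and Applications **30**, 822–843 (2008)

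[8] Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM Journal on Matrix Analysis and Applications **14**, 1168–1190 (1993)

[9] Cheng, S.H., Higham, N.J.: A modified Cholesky algorithm based on a symmetric indefinite factorization. SIAM Journal on Matrix Analysis and Applications **19**, 1097–1110 (1998)

[10] Combettes, P.L., Bondon, P.: Hard-constrained inconsistent signal feasibility problems. IEEE Transactions on Signal Processing **47**, 2460–2468 (1999)

[11] Dubois, D.W.: Note on Artin's solution of Hilbert's 17th problem. Bulletin of the American Mathematical Society **73**, 540–541 (1967)

[12] Fiedler, M.: Expressing a polynomial as the characteristic polynomial of a symmetric matrix. Linear Algebra and its Applications **141**, 265–270 (1990)

[13] Iiduka, H.: Optimization for inconsistent split feasibility problems. Numerical Functional Analysis and Optimization **37**, 186–205 (2016)

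[14] Kang, S., Han, H., Groudiev, A., Yang, H.: Factorization-free orthogonal projection onto the positive semidefinite cone with composite polynomial filtering. arXiv:2507.09165

[15] Khovanskii, A.: Topological Galois Theory. Springer (2014)

[16] Lewis, A.S.: Convex analysis on the Hermitian matrices. SIAM Journal on Optimization **6**, 164–177 (1996)

[17] Nagano, T., Lourenço, B.F., Takeda, A.: Projection onto hyperbolicity cones and beyond: a dual Frank-Wolfe approach. arXiv:2407.09213

[18] Neumann, E.: Computational problems in metric fixed point theory and their Weihrauch degrees. Logical Methods in Computer Science **11**(4) (2015)

[19] Renegar, J.: On the worst-case arithmetic complexity of approximating zeros of polynomials. Journal of Complexity **3**, 90–113 (1987)

[20] Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: D. Butnariu, Y. Censor, S. Reich (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)

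[21] Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Problems **20**, 1261–1266 (2004)
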